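# Complexity dichotomy and optimal inapproximability of the data classification problem with private characteristics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of designing an interview that determines whether a respondent is fit while keeping a private characteristic uncertain. Pantoja, Rodríguez, Rubio and Segura proved it NP-complete, using privacy and accuracy thresholds tuned to each instance. We classify the problem for every fixed choice of thresholds: it is NP-complete outside four degenerate cases, which are polynomial.

The classification follows from a gap theorem. Even with binary answers, it is NP-hard to distinguish datasets where a fixed questionnaire classifies everybody correctly and leaks nothing from datasets where every adaptive interview predicts the private characteristic as well as it predicts fitness, up to any fixed $\varepsilon>0$. With three answers per question, it is NP-hard to improve at all on the worst-case quality of the interview that asks nothing, even when a perfect interview exists. Under the Strong Exponential Time Hypothesis, doing so takes essentially $2^m$ time for $m$ questions, which is enough to solve the problem exactly.

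## 1 Introduction

An interviewer who knows the statistics of a population can learn more from a respondent than the questions appear to ask. Answers collected to assess fitness for a job may jointly disclose a nationality or a religion. Pantoja, Rodríguez, Rubio and Segura [10] formalized this conflict as the *data classification decision problem with private characteristics* (**CDPC**). One seeks a tree of questions along which the probability of each private characteristic stays in $[a,b]$, and at whose leaves the probability of being fit is at most $x$ or at least $y$. Their main theorem states that CDPC is NP-complete. They deduce that an optimization variant, **GCOPC**, is NP-hard, and they propose heuristics for it.

Their reduction from Set Cover uses thresholds that depend on the instance, with $a$ tending to $0$ and $y$ tending to $1$. In the datasets it produces, declaring everybody fit without asking anything is correct with probability $1-o(1)$. It therefore leaves open whether the problem is hard for a fixed policy, such as 85% certainty with the private probability kept between 20% and 40%. It also leaves room for efficient algorithms that slightly relax the thresholds, or violate them for a few respondents.

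We rule out all of these possibilities unless P = NP. Call an interview *perfect* if it always determines fitness and never changes the probability of the private characteristic. Our contributions are:

1. A gap theorem for binary answers. It is NP-hard to distinguish datasets with a perfect non-adaptive interview from datasets where, for every interview and almost every respondent, either the private characteristic is almost revealed or almost nothing is learned about fitness (Theorem 1).
2. An exact gap theorem for three answers, with exponential lower bounds that match an exact algorithm (Theorem 2 and Proposition 1).
3. The complexity of CDPC for all fixed thresholds and all fixed relaxations of them (Theorem 3). This includes the non-adaptive variant, proposed as future work in [10].
4. The exact approximation threshold of GCOPC, and the limit on the trade-off between accuracy and leakage that can be guaranteed efficiently (Corollaries 1 and 2).

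After discussing related work, we define the problems in Section 2. Section 3 presents two transformations and states the theorems. Section 4 gives the consequences for algorithms, and Section 5 concludes. The detailed proofs are in Appendix A.

### 1.1 Related work

The closest work is [10], and we know of no stronger hardness result for CDPC. Both of our reductions borrow from it the idea of following a respondent who answers $0$ to everything. Four other lines of work are relevant.

**Decision trees.** Constructing optimal decision trees is NP-hard [5]. Koch, Strassle and Tan [8] use XOR lemmas to amplify the error in hardness results for small trees. These results depend on a bound on size or depth, and CDPC has no such bound.

**Anonymization and private representations.** Liang and Yuan [9] prove that optimal $t$-closeness anonymization is NP-hard for every fixed $t<1$. Following Xiao, Yi and Tao [14], they encode 3-dimensional matching so that triples are balanced in the sensitive attribute. Our basic gadget uses the same idea. Their objective is the number of suppressed table entries, and no target has to be predicted. Bruno and Vaccaro [1] prove that the privacy funnel is NP-hard to approximate within an inverse-polynomial additive error. That problem allows arbitrary random encodings, whereas an interview must use the given questions.

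**Gap amplification.** Combining repetition with XOR is familiar from the polarization lemma of Sahai and Vadhan [12]. To handle adaptivity, we multiply the optimal continuation values of the copies, as in Drucker's direct product theorems [3], which build on work of Shaltiel [13]. Here the copies share one secret, and there is no query budget. We use a potential that accounts for leakage and ignorance together.

**Exponential-time complexity.** Our second reduction encodes assignments by half-size subsets, as Cygan et al. [2] do for Hitting Set. Known lower bounds for covering problems already transfer to exact CDPC, with instance-dependent thresholds, through the reduction of [10]. Ours hold even for distinguishing perfect interviews from useless ones.

## 2 Definition of the problem

We begin with a small example and then fix the terminology.

### 2.1 Informal example of an instance of the problem

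Consider three yes/no questions, *Experience*, *Programming* and *Degree*, with all eight combinations of answers equally frequent. A candidate is fit exactly when the answers to *Experience* and *Degree* agree. The candidate is local, which is private information, exactly when the answers to *Experience* and *Programming* agree.

Asking *Experience* and *Degree* is perfect: fitness is determined, and half of the matching candidates are local. Starting with *Programming* also leaks nothing. After that question, however, nothing can be learned about fitness without revealing nationality. A harmless question can thus destroy a perfect solution, and we will show that avoiding such questions is intractable.

### 2.2 Formal definition

**Definition 1.** A *dataset* has $m$ questions and $n$ *candidate types*, which are distinct functions from the questions to a finite set of answers. Each type is fit or unfit and represents a positive number of candidates, written in binary. Some questions are *private characteristics*. A candidate has such a characteristic if their answer to it is $1$.

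An *interview* is a rooted tree. Each internal node asks a question not asked above it, and has one child for each answer given by some candidate reaching it. It is *non-adaptive* if all branches ask the same questions. The *empty interview* consists of the root alone.

We identify each node with the set of candidates reaching it. The respondent is a uniformly random candidate. For a nonempty set $C$ of candidates, $\Pr(C)$ is its probability and $\varphi(C)$ is its fraction of fit candidates.

Our hardness results use a single private characteristic, called *private*. We write $\alpha(C)$ for the fraction of $C$ having it, and call the value of $\alpha$ at the root the *prior* $p$.

**Definition 2** (CDPC and GCOPC [10]). Let $0\le a\le b\le1$ and $0\le x\le y\le1$. An interview is *admissible* for $[a,b]$ if, at every node, the fraction of candidates having each private characteristic lies in $[a,b]$. It is *valid* for $(a,b,x,y)$ if, in addition, every leaf $L$ has $\varphi(L)\le x$ or $\varphi(L)\ge y$. CDPC asks whether a valid interview exists. GCOPC asks for an admissible interview of maximum *goodness*
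$$\min_L\ \max\{\varphi(L),1-\varphi(L)\}.$$

The inequalities are non-strict, as in the proof in [10]. GCOPC also permits fractional fitness, separate privacy intervals and a question limit. Our lower bounds need none of these features.

**Definition 3.** An interview is *perfect* if every leaf has $\alpha(L)=p$ and $\varphi(L)\in\{0,1\}$. For $\theta\in(0,1)$, the *safe gain* of an interview $T$ is
$$G_\theta(T)=\sum_{L\text{ leaf of }T}\Pr(L)\,\sqrt{\alpha(L)(1-\alpha(L))}\;\,|\varphi(L)-\theta|.$$

The value of $\alpha$ at a node is an average over the leaves below it. Hence a perfect interview is valid for all thresholds with $a\le p\le b$.

In the opposite direction, suppose $G_\theta(T)\le\eta^3$. By Markov's inequality, with probability at least $1-\eta$ the respondent reaches a leaf where $\alpha\notin[\eta,1-\eta]$ or $|\varphi-\theta|<\eta$.

## 3 Complexity analysis

We describe the transformations and then state what they prove. Throughout, $p,\theta\in(0,1)$ are fixed rationals, written in lowest terms as
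$$p=\frac{p_1}{p_0+p_1},\qquad \theta=\frac{\theta_1}{M},\qquad M=\theta_0+\theta_1,$$
where $p_0,p_1,\theta_0,\theta_1$ are positive integers.

### 3.1 Transformation from 3-dimensional matching to CDPC

An instance of 3-dimensional matching consists of disjoint sets $U_1,U_2,U_3$ of size $N$ and a family of triples, each with one element from each set. A *matching* is a family of pairwise disjoint triples. We use the following theorem.

**Gap theorem for 3-dimensional matching** (Petrank [11]). *There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish positive instances, which have a matching of size $N$, from negative instances, in which every matching has size at most $(1-\gamma)N$.*

A *component* is a finite set $\Omega$ with three additional pieces of data: a partition into nonempty *sides* $\Omega_0,\Omega_1$, a labelling $\lambda:\Omega\to\{0,1\}$, and a family of subsets called *tests*. Given $d\ge1$, we use the following components $\Omega^0,\dots,\Omega^d$.

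* Components $1,\dots,d$ are copies of the *matching component*. Its side $1$ consists of $U_1$ and $N$ dummy points. Its side $0$ consists of $U_2\cup U_3$ and $2N$ further dummy points. Dummies have label $1$, and the other points have label $0$. The tests are the given triples and all singletons.
* Component $0$ only adjusts the prior. Its side $1$ has $2^dp_1$ points and its side $0$ has $p_0$ points. All labels are $0$, and the tests are the singletons.

The dataset is defined as follows.

* There is one candidate for each tuple $(s,e_0,\dots,e_d)$ with $s\in\{0,1\}$ and $e_i\in\Omega^i_s$ for every $i$.
* The answer to *private* is $s$.
* For each test $q$ of component $i$ there is a question $(i,q)$, answered $1$ if $e_i\in q$ and $0$ otherwise.
* The candidate is fit if $\sum_i\lambda(e_i)\bmod M$ belongs to $\{0,\dots,\theta_1-1\}$.

There are $p_s(4N)^d$ candidates with private answer $s$, so the prior is $p$. The singleton tests give every candidate a different type. For fixed $d$, the construction takes polynomial time.

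### 3.2 Example of the transformation

Let $U_1=\{1,2\}$, $U_2=\{3,4\}$ and $U_3=\{5,6\}$, with triples $\{1,3,5\}$, $\{2,4,6\}$ and $\{1,4,5\}$. Side $1$ of the matching component has four points, and side $0$ has eight.

The first two triples form a matching. Testing them divides the component into those triples and the set of dummies. Each part has a constant label and takes the same fraction of both sides. The label is learned, and nothing is learned about $s$.

Suppose instead that $\{1,4,5\}$ is tested first and the answer is $0$. The points $2,3,6$ remain mixed with the dummies, so stopping leaves the label uncertain. Continuing with $\{2,4,6\}$ creates the part $\{2,6\}$. It takes $1/4$ of side $1$ and $1/8$ of side $0$, so reaching it doubles the odds of $s=1$.

In a negative instance, every copy forces one of these two losses with constant probability. Leaks accumulate because the copies share $s$, and uncertainty accumulates because the labels are added modulo $M$.

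### 3.3 Transformation from satisfiability to CDPC

The second transformation uses the answers $\{0,1,2\}$. Fix integers $r\ge3$ and $h\ge1$, and put $\ell=\lfloor\log_2\binom{2h}{h}\rfloor$. Let $\psi$ be an $r$-CNF formula with $v$ variables and $c$ clauses.

Divide the variables into $B=\lceil v/\ell\rceil$ blocks of size at most $\ell$. Give block $i$ its own set $Q_i$ of $2h$ questions, and fix a surjection from the $h$-element subsets of $Q_i$ onto the assignments of the block. Let $Q=\bigcup_iQ_i$. There are three further questions: $K_1$, $K_2$ and *private*.

Candidates come in *groups*. A group has a *kind* $\kappa\in\{1,2\}$, a *zero set* $Z\subseteq Q$, a private answer $s\in\{0,1\}$ and a positive integer *multiplicity* $w$. It contains $wp_s\theta_1$ fit candidates and $wp_s\theta_0$ unfit ones. Its members answer as follows.

* To $q\in Q$, they answer $0$ if $q\in Z$ and $\kappa$ otherwise.
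* To $K_j$, they answer $2$ if $j\ne\kappa$ and $s=0$. Otherwise they answer $1$ if fit and $0$ if unfit.
* To *private*, they answer $s$.

At least one of $K_1,K_2$ receives an answer other than $2$, and any such answer is the fitness bit. So the answers determine fitness, and candidates with equal answers can be merged into a type.

For $W\subseteq Q_i$ with $|W|\le h$, define integers $\sigma_i(W)$ by downward induction on $|W|$ so that
$$\sum_{W:\ R\subseteq W\subseteq Q_i,\ |W|\le h}\sigma_i(W)=1\qquad\text{for all }R\subseteq Q_i\text{ with }|R|\le h.\tag{1}$$
In particular, $\sigma_i(W)=1$ when $|W|=h$. The dataset has three families of groups.

* *Counters*, of kind $1$. For every $i$ and $W$ with $\sigma_i(W)\neq0$, there is a group with zero set $(Q\setminus Q_i)\cup W$ and multiplicity $|\sigma_i(W)|$. It has $s=0$ if $\sigma_i(W)>0$, and $s=1$ otherwise.
* *Clause groups*, of kind $2$. Take a clause, and let $I$ be the set of blocks containing its variables. For every choice of $h$-element subsets $W_i\subseteq Q_i$, $i\in I$, whose assignments falsify the clause, there are two groups of multiplicity $1$, one for each $s$. Their zero set is $\bigcup_{i\in I}W_i\cup\bigcup_{i\notin I}Q_i$.
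* Two *anchors*, of kind $1$ and with zero set $Q$. One has $s=0$ and multiplicity $A$. The other has $s=1$ and multiplicity $A+B$.

If $J$ is the total number of groups, we take $A$ to be $4^J$ times the total multiplicity of the counters and clause groups. Since $n\le2J$, the anchors have probability at least $1-2^{-n}$. For fixed $r$ and $h$, the construction takes polynomial time, and
$$m=2hB+3,\qquad n=O(v+c).\tag{2}$$

The counters allow $h$ questions from each block at no cost in privacy. One more question reveals the private answer of some respondents. The clause groups then prevent the interviewer from asking about fitness until a satisfying assignment has been chosen.

### 3.4 Results of the analysis

**Theorem 1.** *Fix rationals $p,\theta\in(0,1)$ and $\varepsilon>0$. For datasets with binary answers, one candidate per type and one private characteristic of prior $p$, it is NP-hard to distinguish the following cases.*

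* *Yes: some non-adaptive interview is perfect.*
* *No: every interview $T$ has $G_\theta(T)\le\varepsilon$.*

*If $\theta=1/2$, we may also require that exactly half of the candidates are fit. For each fixed $\delta\in(0,1)$, no polynomial-time algorithm distinguishes the cases even with $\varepsilon=2^{-(\log n)^{1-\delta}}$, unless NP has quasi-polynomial-time algorithms.*

For the next result, recall two hypotheses [6, 7]. By the sparsification lemma, the Exponential Time Hypothesis (ETH) implies that 3-SAT has no $2^{o(v+c)}$-time algorithm. The Strong Exponential Time Hypothesis (SETH) states that there is no $\delta>0$ such that $r$-SAT is solvable in time $O^*((2-\delta)^v)$ for every $r$. The notation $O^*$ hides factors polynomial in the input size.

**Theorem 2.** *Fix rationals $p,\theta\in(0,1)$. For datasets with three answers and one private characteristic of prior $p$, it is NP-hard to distinguish the following cases.*

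* *Yes: some interview is perfect.*
* *No: every interview has a leaf with $\alpha(L)=0$, or a leaf with $\varphi(L)=\theta$ and $\Pr(L)\ge1-2^{-n}$.*

*Under ETH, the cases cannot be distinguished in time $O^*(2^{o(n+m)})$. Under SETH, they cannot be distinguished in time $O^*((2-\delta)^m)$ for any $\delta\in(0,1)$. All of this also holds with $\alpha(L)=1$ in place of $\alpha(L)=0$.*

**Theorem 3** (Dichotomy). *Fix rationals*
$$0\le a'\le a\le b\le b'\le1,\qquad 0\le x\le x'\le y'\le y\le1.$$
*Consider distinguishing datasets that have a valid interview for $(a,b,x,y)$ from those that have none for the relaxed thresholds $(a',b',x',y')$. This takes polynomial time if*
$$x'=y',\quad\text{or}\quad(a',b')=(0,1),\quad\text{or}\quad b=0,\quad\text{or}\quad a=1.$$
*In every other case it is NP-hard, even with binary answers, one candidate per type and one private characteristic.*

*In particular, CDPC with fixed thresholds is in P if $x=y$, $(a,b)=(0,1)$, $b=0$ or $a=1$, and is NP-complete otherwise. The same classification holds for non-adaptive interviews.*

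## 4 Practical resolution

We now turn to what exact and heuristic algorithms can guarantee.

### 4.1 Exact algorithm

The usual dynamic program for decision trees (see, for example, [4]) matches the lower bounds of Theorem 2.

**Proposition 1.** *CDPC can be solved in time $O^*(2^{\min\{n,m\}})$, for any number of answers.*

*Proof.* Questions that are constant on the current node can be omitted. A node $C$ therefore has a valid continuation exactly when it meets the privacy bounds and one of the following holds: it meets the fitness requirement, or some question that is not constant on $C$ splits it into parts that all have valid continuations.

Evaluate this recursion, storing the result for each set encountered. Such a set is a union of types. It is also determined by one of its types together with the set of questions asked. Hence at most $\min\{2^n,n2^m\}$ sets occur, and each takes polynomial time. ∎

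### 4.2 Limits of heuristic algorithms

The empty interview is admissible whenever any interview is, and its goodness is at least $1/2$. It is thus a $1/2$-approximation for GCOPC. This ratio is optimal unless P = NP.

**Corollary 1.** *Fix a rational interval $[a,b]\ne[0,1]$ that meets $(0,1)$. Given a dataset with three answers that has an admissible interview of goodness $1$, it is NP-hard to find an admissible interview of goodness greater than $1/2$. With binary answers, it is NP-hard to reach goodness $1/2+\varepsilon$, for every fixed $\varepsilon\in(0,1/2)$.*

Measuring privacy and accuracy on average does not help. Let $F$ and $S$ be the respondent's fitness bit and private answer, and let $L$ be the leaf reached. The best probabilities of guessing $F$ and $S$ from $L$ are
$$\mathrm{acc}_F=\mathbb E\max\{\varphi(L),1-\varphi(L)\},\qquad \mathrm{acc}_S=\mathbb E\max\{\alpha(L),1-\alpha(L)\}.$$
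We measure the mutual information $I$ in bits.

**Corollary 2.** *Fix $\varepsilon>0$. For datasets with binary answers in which $F$ and $S$ are uniform bits, it is NP-hard to distinguish the following cases.*

* *Yes: some non-adaptive interview has $\mathrm{acc}_F=1$, $\mathrm{acc}_S=1/2$, $I(L;F)=1$ and $I(L;S)=0$.*
* *No: every interview has $\mathrm{acc}_F\le\mathrm{acc}_S+\varepsilon$ and $I(L;F)\le I(L;S)+\varepsilon$.*

By averaging, the No bounds also hold for a randomly chosen interview. They are tight at every level of leakage. Asking everything with probability $t$, and nothing otherwise, makes both accuracies $(1+t)/2$ and both mutual informations $t$.

These are worst-case statements. They are compatible with the good performance of genetic algorithms on the random instances of [10].

## 5 Conclusions and future work

The hardness of privacy-preserving interviews does not depend on finely tuned thresholds, large quantities or rare respondents. It holds for every non-degenerate fixed policy, and it persists when a perfect interview is promised. Any nontrivial constant guarantee in polynomial time must therefore use further structure of the dataset, unless P = NP.

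Two questions remain. The first is whether binary answers suffice for the exact value $1/2$ in Corollary 1. The second is whether Theorem 1 holds with $\varepsilon=n^{-\delta}$ for some $\delta>0$.

Unless P = NP, the error cannot go below $\min\{\theta,1-\theta\}/n$. To see this, take two candidates with different private answers in one leaf of a perfect interview, and ask all the questions on which they agree. Their new leaf is contained in the old one, so it contributes at least that amount to the safe gain. Trying all pairs finds such an interview in polynomial time.

## Appendix A. Proofs of the hardness results

For each transformation we prove two lemmas and then treat positive and negative instances. The dichotomy and the corollaries come last.

### A.1 Proof of the correctness of the first transformation

Let $\omega=\exp(2\pi\sqrt{-1}/M)$. For a subset $C$ of a component, put
$$\mu_s(C)=\frac{|C\cap\Omega_s|}{|\Omega_s|},\qquad \mu(C)=\frac{\mu_0(C)+\mu_1(C)}2.$$
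If $C$ meets both sides, let $\chi_{s,j}(C)$ be the average of $\omega^{j\lambda(e)}$ over $e\in C\cap\Omega_s$, and let
$$\beta(C)=\max\{|\chi_{s,j}(C)|:\ s\in\{0,1\},\ 1\le j<M\}.$$
Otherwise let $\beta(C)=0$. The *potential* of $C$ is
$$\Phi(C)=\sqrt{\mu_0(C)\mu_1(C)}\;\beta(C).$$
The square root, a term of the Bhattacharyya coefficient, penalizes leakage. The factor $\beta$ penalizes uncertainty about the label. We always have $\Phi(C)\le\mu(C)\beta(C)\le\mu(C)$.

Let $V(C)$ be the largest total potential of a partition obtained from $C$ by repeatedly splitting a part $D$ into $D\cap q$ and $D\setminus q$, where $q$ is a test. Empty parts are allowed and have potential $0$. The definition gives, for every test $q$,
$$V(C)\ge\Phi(C),\qquad V(C)\ge V(C\cap q)+V(C\setminus q),\qquad V(\Omega)\le1.\tag{3}$$

**Lemma 1.** *For a negative instance, the matching component satisfies $V(\Omega)\le\rho$, where $\rho=1-\gamma/(80M^2)$.*

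*Proof.* Fix a partition obtained by splitting. Define the *loss* of a part $C$ as $\mu(C)-\Phi(C)\ge0$. Since the values $\mu(C)$ sum to $1$, we must show that the total loss is at least $\gamma/(80M^2)$.

Let $C^*$ be the part obtained by always staying outside the test. Every other nonempty part lies inside a test. It is therefore a whole given triple, or it has one or two points. Call parts of the latter sort *fragments*.

*Case 1: at least $\gamma N/2$ points lie in fragments.* A fragment of positive potential has one point on each side, so it has $\mu_1=1/(2N)$ and $\mu_0=1/(4N)$. Hence every fragment satisfies
$$\Phi(C)\le\frac{2\sqrt2}{3}\,\mu(C)\le\frac{19}{20}\,\mu(C).$$
Every point has $\mu$-mass at least $1/(8N)$. As $M\ge2$, the total loss is at least
$$\frac1{20}\cdot\frac{\gamma N}{2}\cdot\frac1{8N}=\frac{\gamma}{320}\ge\frac{\gamma}{80M^2}.$$

*Case 2: fewer than $\gamma N/2$ points lie in fragments.* The parts that are whole triples form a matching, so there are at most $(1-\gamma)N$ of them. Thus $C^*$ contains at least $\gamma N/2$ points of label $0$ on each side. Triples contain no dummies, so $C^*$ also contains at least half of the dummies on each side. In particular, $\mu(C^*)\ge1/4$.

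Fix $s$, and let $t$ be the fraction of $C^*\cap\Omega_s$ with label $1$. Since $|\Omega_s|\le4N$, both $t$ and $1-t$ are at least $\gamma/8$. Hence $t(1-t)\ge\gamma/16$. For $1\le j<M$ we have $\sin(\pi j/M)\ge2/M$, so
$$|\chi_{s,j}(C^*)|^2=|1-t+t\omega^j|^2=1-4t(1-t)\sin^2(\pi j/M)\le1-\frac{\gamma}{M^2}.$$
It follows that $\beta(C^*)\le1-\gamma/(2M^2)$. The loss of $C^*$ alone is then at least $\gamma/(8M^2)$. ∎

Given subsets $C_i\subseteq\Omega^i$, their *box* is the set of candidates with $e_i\in C_i$ for all $i$.

**Lemma 2.** *If $L$ is the box of $C_0,\dots,C_d$ and is nonempty, then*
$$\Pr(L)\sqrt{\alpha(L)(1-\alpha(L))}\;|\varphi(L)-\theta|\le M\prod_{i=0}^d\Phi(C_i).$$

*Proof.* Put $\nu_s=\prod_i\mu_s(C_i)$. Then $\Pr(L)\alpha(L)=p\nu_1$ and $\Pr(L)(1-\alpha(L))=(1-p)\nu_0$. Therefore
$$\Pr(L)\sqrt{\alpha(L)(1-\alpha(L))}\le\sqrt{\nu_0\nu_1}.\tag{4}$$
If $\nu_0\nu_1=0$, we are done. So assume that every $C_i$ meets both sides.

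On the residues $z$ modulo $M$, the indicator of $\{0,\dots,\theta_1-1\}$ has a Fourier expansion $\theta+\sum_{j=1}^{M-1}c_j\omega^{jz}$ with $|c_j|\le1$. Conditioned on $L$ and on the private answer $s$, the coordinates $e_i$ are independent and uniform on $C_i\cap\Omega_s^i$. The conditional probability of being fit thus differs from $\theta$ by at most
$$\sum_{j=1}^{M-1}\prod_i|\chi_{s,j}(C_i)|\le M\prod_i\beta(C_i).$$
Averaging over $s$ gives the same bound for $|\varphi(L)-\theta|$. Multiplying by (4) proves the lemma. ∎

#### A.1.1 Analysis for positive instances of 3-dimensional matching

Take a matching of size $N$. Ask $(i,q)$ for every $1\le i\le d$ and every triple $q$ of the matching. This interview is non-adaptive.

Each leaf is a box in which $C_0=\Omega^0$ and every other $C_i$ is a triple of the matching or the set of all dummies. The label is constant on each $C_i$, so fitness is determined. Moreover $\mu_0(C_i)=\mu_1(C_i)$, the common value being $1$, $1/(2N)$ or $1/2$, respectively. Hence $\nu_0=\nu_1$ and $\alpha=p$ at every leaf. The interview is perfect.

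#### A.1.2 Analysis for negative instances of 3-dimensional matching

Let $T$ be any interview. Leaves below a node that asks *private* have $\alpha\in\{0,1\}$ and contribute nothing to $G_\theta(T)$. Turning that node into a leaf cannot decrease the safe gain. We may therefore assume that *private* is never asked.

Every node is now the box of sets $C_0,\dots,C_d$, where $C_i$ consists of the points consistent with the answers received about component $i$. We claim that the leaves below this node contribute at most $M\prod_iV(C_i)$ to $G_\theta(T)$.

For a leaf, this follows from Lemma 2 and (3). If the node asks $(i,q)$, induction and (3) bound the contribution by
$$M\bigl(V(C_i\cap q)+V(C_i\setminus q)\bigr)\prod_{j\ne i}V(C_j)\le M\prod_jV(C_j).$$
This proves the claim. At the root, Lemma 1 and $V(\Omega^0)\le1$ give
$$G_\theta(T)\le M\rho^d.\tag{5}$$

A constant $d$ makes this at most $\varepsilon$, which proves the NP-hardness in Theorem 1. If $\theta=1/2$, then $M=2$. Half of each side of the matching component has label $1$, so exactly half of the candidates are fit.

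For the last assertion, choose an integer $k$ with $k>(1-\delta)(k+1)$, and take $d=\lceil(\log N)^k\rceil$. The construction takes quasi-polynomial time, and $\log n=\Theta((\log N)^{k+1})$. The bound (5) is $2^{-\Theta((\log N)^k)}$, which is at most $2^{-(\log n)^{1-\delta}}$ for all large $N$. This completes the proof of Theorem 1. ∎

### A.2 Proof of the correctness of the second transformation

Call $R\subseteq Q$ *legal* if $|R\cap Q_i|\le h$ for every $i$. A group *survives* $R$ if its zero set contains $R$. Let $C(R)$ be the union of the surviving groups. These are exactly the candidates who answer $0$ to all of $R$.

The *excess* of a family of groups is its total multiplicity with $s=0$ minus its total multiplicity with $s=1$. A nonempty family of excess zero has $\alpha=p$, and so do its fit part and its unfit part.

**Lemma 3.** *If $R$ is legal, the surviving groups of each kind have excess zero.*

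*Proof.* Clause groups survive in pairs of excess zero. By (1), applied to $R\cap Q_i$, the surviving counters of block $i$ have excess $1$. The anchors always survive and have excess $-B$, which cancels the contribution of the $B$ blocks. ∎

**Lemma 4.** *Let $R$ be legal and let $q\in Q$ be such that $R\cup\{q\}$ is not legal. The candidates of $C(R)$ who answer $1$ to $q$ form a nonempty set with $\alpha=0$.*

*Proof.* For some $i$ we have $q\in Q_i\setminus R$ and $|R\cap Q_i|=h$. Only counters of block $i$ can answer $1$ to $q$. The only one that survives $R$ has $W=R\cap Q_i$. It answers $1$ because $q\notin W$, and it has $s=0$ because $\sigma_i(W)=1$. ∎

#### A.2.1 Analysis for positive instances of satisfiability

Choose $R^*\subseteq Q$, with exactly $h$ questions in each block, that encodes a satisfying assignment. Ask its questions in any order. At the first answer $\kappa\ne0$, ask $K_\kappa$ and stop. If all answers are $0$, ask $K_1$ and stop.

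Suppose that $q$ receives the answer $\kappa\ne0$ after the questions of $R\subset R^*$ received $0$. The remaining candidates form the groups of kind $\kappa$ that survive $R$ but not $R\cup\{q\}$. Both sets are legal, so these groups have excess zero by Lemma 3. The question $K_\kappa$ separates their fit and unfit members, and both leaves have $\alpha=p$.

Suppose instead that all answers are $0$. A surviving clause group would have $W_i=R^*\cap Q_i$ for all $i\in I$, so the assignment would falsify its clause. Hence only groups of kind $1$ survive. They have excess zero, and $K_1$ separates them in the same way. The interview is perfect.

#### A.2.2 Analysis for negative instances of satisfiability

Let $\psi$ be unsatisfiable, and let $T$ have no leaf with $\alpha=0$. Then no node has $\alpha=0$ either.

Starting at the root, follow the answer $0$ for as long as the question belongs to $Q$. This is possible because the anchors give that answer. By Lemma 4, the set of questions asked stays legal. We arrive at a node $C(R)$, with $R$ legal, that is a leaf or asks one of $K_1$, $K_2$ and *private*.

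Extend $R$ to a set with exactly $h$ questions per block. The encoded assignment falsifies some clause. The corresponding pair of clause groups survives the extension, and therefore survives $R$. So $C(R)$ contains candidates of kind $2$ with $s=0$. It also contains the anchor of kind $1$ with $s=0$.

Consequently, each of $K_1$ and $K_2$ would produce a nonempty child for the answer $2$, and that child would have $\alpha=0$. The answer $0$ to *private* would do the same. Hence $C(R)$ is a leaf. It is a union of whole groups, so $\varphi(C(R))=\theta$. It contains the anchors, so its probability is at least $1-2^{-n}$.

#### A.2.3 Lower bounds on the running time

Take $r=3$ and $h=1$. The two analyses above prove NP-hardness, and (2) gives $n+m=O(v+c)$. The ETH bound follows.

Now suppose that the two cases can be distinguished in time $O^*((2-\delta)^m)$. Since $\binom{2h}{h}\ge4^h/(2h+1)$, the ratio $2h/\ell$ tends to $1$ as $h$ grows. Fix $h$ such that $\tau=(2-\delta)^{2h/\ell}<2$. By (2),
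$$m\le(2h/\ell)\,v+2h+3.$$
So $r$-SAT is solvable in time $O^*(\tau^v)$ for every fixed $r$, with $\tau$ independent of $r$. This contradicts SETH.

For the version with $\alpha(L)=1$, apply the construction with prior $1-p$ and exchange the two answers to *private*. This completes the proof of Theorem 2. ∎

### A.3 Proof of the dichotomy and membership in NP

*Polynomial cases.* Accept exactly when the root meets the bounds $[a,b]$ for every private characteristic. If it does not, no interview is valid for $(a,b,x,y)$. If it does, the following non-adaptive interviews are valid for $(a',b',x',y')$.

* If $x'=y'$, use the empty interview. The fitness requirement is vacuous.
* If $(a',b')=(0,1)$, ask everything. Each leaf is a single type, so it has $\varphi\in\{0,1\}$, and the privacy requirement is vacuous.
* If $b=0$ or $a=1$, again ask everything. Each private characteristic is held by nobody or by everybody, so its fraction never changes.

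*Hard cases.* Suppose that none of the four conditions holds. Put
$$p=\frac{a+b}2,\qquad\theta=\frac{x'+y'}2,\qquad\Delta=\frac{y'-x'}2,\qquad\xi=\max\{a'(1-p),\,(1-b')p\}.$$
Then $p,\theta\in(0,1)$ and $\Delta,\xi>0$. Apply Theorem 1 with $\varepsilon=\Delta\xi/2$.

In the Yes case, a perfect non-adaptive interview is valid for $(a,b,x,y)$. Conversely, suppose that $T$ is valid for $(a',b',x',y')$. Every leaf then has $|\varphi-\theta|\ge\Delta$ and
$$\sqrt{\alpha(1-\alpha)}\ge\alpha(1-\alpha)\ge\max\{a'(1-\alpha),\,(1-b')\alpha\}.$$
The mean of $\alpha$ over the leaves is $p$, so $G_\theta(T)\ge\Delta\xi>\varepsilon$. No such interview exists in the No case. This proves hardness for both the adaptive and the non-adaptive problem.

*Membership in NP.* As observed in [10], an interview has at most $n$ leaves and depth at most $m$. It is therefore a certificate of polynomial size, and its validity can be checked in polynomial time. This completes the proof of Theorem 3. ∎

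### A.4 Proofs of the corollaries

*Proof of Corollary 1.* For three answers, apply Theorem 2 with $p=(a+b)/2$ and $\theta=1/2$. Use the version with $\alpha=0$ if $a>0$. Otherwise $b<1$, and we use the version with $\alpha=1$. In the Yes case the optimal goodness is $1$. In the No case every admissible interview has goodness exactly $1/2$. Admissibility and goodness are computable in polynomial time, so an algorithm that finds the required interview distinguishes the cases.

For binary answers, we may decrease $\varepsilon$ to make it rational. Then argue in the same way from Theorem 3, with $(a',b')=(a,b)$, $(x,y)=(0,1)$ and $(x',y')=(\frac12-\varepsilon,\frac12+\varepsilon)$. ∎

*Proof of Corollary 2.* Apply Theorem 1 with $p=\theta=1/2$ and error $\varepsilon/6$. A perfect interview gives the Yes case. For the No case we use
$$u-(1-z)\le uz\qquad\text{for }u,z\in[0,1],\tag{6}$$
which is equivalent to $(1-u)(1-z)\ge0$.

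At each leaf, first take $u=2|\varphi-\frac12|$ and $z=2\min\{\alpha,1-\alpha\}\le2\sqrt{\alpha(1-\alpha)}$. By (6),
$$\mathrm{acc}_F-\mathrm{acc}_S=\tfrac12\,\mathbb E[u-(1-z)]\le2G_{1/2}(T)\le\varepsilon.$$

Next take $u=1-H(\varphi)$ and $z=H(\alpha)$, where $H$ is the binary entropy. Concavity gives $u\le2|\varphi-\frac12|$. The inequality $\ln w\le(w-1)/\sqrt w$ for $w\ge1$ gives $t\ln(1/t)\le\sqrt{t(1-t)}$ on $[0,1]$. Hence
$$z\le\frac{2}{\ln2}\sqrt{\alpha(1-\alpha)}\le3\sqrt{\alpha(1-\alpha)}.$$
Since $F$ and $S$ are uniform, (6) yields
$$I(L;F)-I(L;S)=\mathbb E[u-(1-z)]\le6G_{1/2}(T)\le\varepsilon.\qquad∎$$
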